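# An elementary proof of the error bounds for sparse Poisson regression with penalized weighted score function

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the finite-sample error bounds of Jia, Xie and Xu for tuning-free sparse Poisson regression. One differentiation bounds the tail of a weighted Poisson sum by a ratio of two explicit integrals. This replaces both the truncation argument and the moderate deviation theorem in the earlier proofs. The constants improve, and the remainder in the probability bound is smaller by a factor $\log p$.

**Keywords and phrases:** Poisson regression, $\ell_1$ penalization, tuning-free, exponential tilting, Gaussian tail bound.

## 1. Introduction

The penalty level of the lasso has to dominate the score, so it usually depends on an unknown noise level. The square root lasso [3] removes this dependence in linear models, and Jia, Xie and Xu [9] did the same for counts. In their model, conditionally on $x_1,\dots,x_n\in\mathbb R^p$, the responses are independent and

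$$y_i\sim\text{Poisson}(\mu_i),\qquad \mu_i=e^{x_i^T\beta^*}.$$

The design satisfies $\sum_i x_{ij}=0$ and $\sum_i x_{ij}^2=n$ for each $j$. For $\lambda>0$, their estimator is any

$$\hat\beta\in\arg\min_{\beta\in\mathbb R^p}\{f(\beta)+\lambda\|\beta\|_1\},\qquad f(\beta)=\frac2n\sum_{i=1}^n\big(y_ie^{-x_i^T\beta/2}+e^{x_i^T\beta/2}\big).\tag{1.1}$$

Their main result [9, Theorem 3.7] bounds $\|\hat\beta-\beta^*\|_1$ with probability about $1-\alpha$ when $\lambda$ is set by a quantile of the score, or by a Gaussian quantile.

That proof has two parts. The deterministic part [9, Theorem 3.2] uses Bach's self-concordance inequality [2] and then solves a transcendental inequality by cases. The longer, probabilistic part needs a Gaussian tail bound with leading constant one, since Chernoff's bound loses a factor of order $\sqrt{\log p}$. It truncates and recenters the noise, estimates the new variances, and applies Sakhanenko's moderate deviation theorem [13]. Xie [16] extends the result to other models by the same route. Moderate deviation theorems are in turn usually proved by tilting together with a Berry–Esseen estimate [12, Chapter VIII], or by estimating solutions of Stein's equation [6].

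Our proof uses no truncation and no normal approximation theorem. We differentiate the tilted tail probability in the tilting parameter. The derivative is an explicit function times a monotone one, and the monotone factor cancels in a ratio. The deterministic part is reduced to one linear inequality.

Several ingredients are borrowed. The derivative is a Margulis–Russo formula for Poisson variables (see Last and Zuyev [10]), which we obtain from Chen's identity [5]. Serov and Zubkov [14], following Alfers and Dinges [1], bound binomial tails by differentiating in the parameter and using monotonicity. Their derivative is explicit, whereas here it never has to be evaluated. We are not aware of an earlier statement of the resulting inequality (2.3). In the deterministic part, the gradient form of the basic inequality comes from Huang and Zhang [8], the completion of the square from [7], and localization by an integrated Hessian bound from [11, 15].

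We make explicit two hypotheses that are used in the proofs of [9] but missing from its printed statements. One is a factor $R$ in the sparsity condition. The other is a lower bound on the rates in the asymptotic assertion. The printed statements are false without these corrections.

Section 2 states the tail inequality and Section 3 the error bounds. Section 4 justifies the two corrections by examples, which the proofs do not use. Section 5 concludes, and Appendix A contains the proofs.

### Notations and definitions

Let $T=\{j:\beta_j^*\ne0\}$, $s=|T|$, $\mu_0=\min_i\mu_i$ and $H=\|\nabla f(\beta^*)\|_\infty$. The restriction of a vector $\delta$ to $T$ is $\delta_T$. All probabilities are conditional on the design $X$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. We use the standard bounds

$$\frac{\phi(a)}{a+1/a}\le\bar\Phi(a)\le\frac12e^{-a^2/2},\qquad a>0.\tag{1.2}$$

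## 2. The tail of the weighted score function

### 2.1. A single Poisson variable revisited

If $y\sim\text{Poisson}(\mu)$ and $k\ge1$ is an integer, the incomplete gamma formula and the substitution $u=\mu e^\theta$ give

$$\mathbb P(y\ge k)=\frac{\int_0^\mu u^{k-1}e^{-u}\,du}{\int_0^\infty u^{k-1}e^{-u}\,du}=\frac{\int_{-\infty}^0e^{\theta t-\psi(\theta)}\,d\theta}{\int_{-\infty}^{\infty}e^{\theta t-\psi(\theta)}\,d\theta}.$$

Here $t=k-\mu$, and $\psi$ is the cumulant generating function of $y-\mu$. If $\psi(\theta)$ is replaced by $\theta^2/2$, the last ratio is exactly $\bar\Phi(t)$. For weighted sums, the formula survives as an inequality once the threshold is moved by one jump.

### 2.2. Weighted sums of Poisson variables

Consider real weights $w_i$ and the sum

$$W=\sum_{i=1}^nw_i(y_i-\mu_i),\qquad \sum_{i=1}^n\mu_iw_i^2=1,\qquad \max_i|w_i|\le b.\tag{2.1}$$

Its cumulant generating function is

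$$\psi(\theta)=\log\mathbb Ee^{\theta W}=\sum_{i=1}^n\mu_i(e^{\theta w_i}-1-\theta w_i)\ge0.\tag{2.2}$$

Since $\nabla f(\beta^*)=-\frac1n\sum_ix_i(y_i-\mu_i)/\sqrt{\mu_i}$, the variable $\sqrt nH$ is the maximum of $2p$ such sums, with weights $w_i=\pm x_{ij}/\sqrt{n\mu_i}$.

**Lemma 2.1.** *Let $W$ be as in (2.1), let $a>b$, and put $t=a-b$.*

*(i) We have*

$$\mathbb P(W>a)\le\frac{\int_{-\infty}^0e^{\theta t-\psi(\theta)}\,d\theta}{\int_{-\infty}^{\infty}e^{\theta t-\psi(\theta)}\,d\theta},\tag{2.3}$$

*where the ratio is zero if the denominator is infinite.*

*(ii) If $a\ge3/2$ and $ab\le1/4$, then $\mathbb P(W>a)\le e^{3a^3b}\,\bar\Phi(a)$.*

## 3. Bounds on $\|\hat\beta-\beta^*\|_1$

Fix $c>1$ and put $L=\frac{c+1}{c-1}$. The conditions are those of [9]. The second is a restricted eigenvalue condition in the sense of [4].

**Condition (I).** *$|x_{ij}|\le R$ for all $i$ and $j$.*

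**Condition (II).** *For some $\kappa>0$, we have $\langle\delta,\nabla^2f(\beta^*)\delta\rangle\ge\kappa^2\|\delta_T\|_2^2$ whenever $\|\delta_{T^c}\|_1\le L\|\delta_T\|_1$.*

**Theorem 3.1.** *Assume Conditions (I) and (II). If $\lambda\ge cH$ and*

$$\lambda s\le\frac{2\kappa^2}{(1+L)R},\tag{3.1}$$

*then*

$$\|\hat\beta-\beta^*\|_1\le\frac{1+L}{\kappa^2}\lambda s,\qquad |f(\hat\beta)-f(\beta^*)|\le\frac{1+L}{\kappa^2}\lambda^2s.\tag{3.2}$$

**Remark 3.2.** In [9], both bounds are $3L$ times larger, and they are proved under the more restrictive condition

$$\lambda s\le\frac{2\kappa^2}{3L(1+L)R}.$$

This is the condition invoked after (A.7) in [9], and the one stated in Theorems 3.1 and 3.6 of its 2017 preprint. The journal statements omit $R$, and Section 4.1 shows that this omission is an error. When $R\le6L-1$, our proof also covers the condition as printed: in (A.3) below one then has $B\le1/(3L)$, and hence $\|\hat\beta-\beta^*\|_1\le6LB$, which is the bound of [9].

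Let $\alpha\in(0,1)$, and let $H(1-\alpha|X)$ be the $1-\alpha$ quantile of $H$. The two penalty levels of [9] are

$$\text{exact choice:}\quad\lambda=cH(1-\alpha|X),\tag{3.3}$$

$$\text{asymptotic choice:}\quad\lambda=\frac{ca}{\sqrt n},\qquad a=\Phi^{-1}\Big(1-\frac\alpha{2p}\Big).\tag{3.4}$$

**Condition (III).** *$\sqrt n\ll p\le e^{o(n^{1/5})}$ and $p/\alpha>8$.*

**Theorem 3.3** (Finite-sample)**.** *Assume Conditions (I) and (II), and let $\lambda$ satisfy (3.1).*

*(i) For the choice (3.3), the bounds (3.2) hold with probability at least $1-\alpha$.*

*(ii) For the choice (3.4), put $\varepsilon=3Ra^3/\sqrt{n\mu_0}$. If $p/\alpha>8$ and $\varepsilon\le1$, the bounds (3.2) hold with probability at least $1-\alpha(1+2\varepsilon)$.*

*In particular, let Condition (III) hold with $R$ and $\alpha$ fixed and $\mu_0$ bounded away from zero. Then for all large $n$, the probability in (ii) is at least*

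$$1-\alpha\Big(1+O(1)\frac{(\log p)^{3/2}}{\sqrt n}\Big).\tag{3.5}$$

**Remark 3.4.** Theorem 3.7 of [9] has the exponent $5/2$ in (3.5). Its $O(1)$ depends on constants $C_1,K_1$, introduced in (A.11) there, such that $\mathbb E\exp\{(y_i-\mu_i)/(K_1\sqrt{\mu_i})\}\le C_1$ for all $i$. This expectation tends to infinity as $\mu_i\to0$, so [9] also needs $\mu_0$ bounded away from zero. Our explicit bound gives the exponent $5/2$ even when $\mu_0$ decays like $(\log p)^{-2}$. Section 4.2 shows that some restriction on the rates is necessary.

**Remark 3.5.** Condition (II) involves the responses. The proof shows that, outside the event $\{\lambda<cH\}$, the bounds (3.2) hold for every outcome satisfying Condition (II) and (3.1). Thus $\kappa$ may be random.

## 4. Examples

In both examples $\alpha=1/10$. The rows are divided into halves $G_+$ and $G_-$, and the first column equals $\pm1$ on $G_\pm$. We use

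$$\langle\delta,\nabla^2f(\beta^*)\delta\rangle\ge\frac1{2n}\sum_i\sqrt{\mu_i}\,(x_i^T\delta)^2.\tag{4.1}$$

### 4.1. The factor $R$

Let $R$ be a large even integer and $n=p=2R^2$. The second column equals $R$ and $-R$ on two special rows of $G_-$, and vanishes elsewhere. The remaining columns are copies of one column that vanishes on $G_-$ and takes the values $\pm\sqrt2$ equally often on $G_+$. Take $\beta^*=(3R,3,0,\dots,0)^T$, so that the special rows have rates $1$ and $e^{-6R}$.

The right side of (4.1) is at least

$$\tfrac14e^{3R/2}\delta_1^2+\tfrac14(\delta_2-\delta_1/R)^2\ge\tfrac18\|\delta_T\|_2^2,$$

so Condition (II) always holds with $\kappa^2=1/8$. The score has three distinct coordinates, each of variance $1/n$. By Chebyshev's inequality, the exact choice satisfies $\lambda\le c\sqrt{3/(\alpha n)}$. For large $R$, the condition without $R$ therefore holds, and the printed bound asserts $\|\hat\beta-\beta^*\|_1<3$.

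However, both special counts vanish with probability greater than $e^{-2}>\alpha$. The objective is then even and strictly convex in $\beta_2$, so $\hat\beta_2=0$ and $\|\hat\beta-\beta^*\|_1\ge3$. This contradicts Theorem 3.7(i) of [9] as printed. With $\lambda$ slightly increased, it also contradicts Theorem 3.2 there.

### 4.2. Small rates

Fix an integer $R>4c\sqrt{\log(eR^2)}$ and let $m\to\infty$. Let $G_-$ consist of $R^2m$ blocks of $2^m$ rows. For each ordered pair of disjoint families of $m$ blocks, include a column equal to $R$ on the first family, $-R$ on the second, and zero elsewhere. Then $2^m\le p\le1+(eR^2)^{2m}$, so Condition (III) holds. By (1.2), the asymptotic choice satisfies

$$\lambda\le\big(2c\sqrt{\log(eR^2)}+o(1)\big)\sqrt{m/n}.$$

Let $T=\{1\}$, with $\beta_1^*$ chosen so that the rate on $G_-$ is $\mu_0=4m/n$. For large $m$, Condition (II) holds with $\kappa=1$ by (4.1), and both forms of the sparsity condition hold.

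The block totals are independent Poisson variables with mean $2/R^2$. With probability tending to one, at least $m$ of them are positive and at least $m$ are zero. Choose a column $j$ that equals $R$ on $m$ positive blocks and $-R$ on $m$ empty blocks. If $\|\hat\beta-\beta^*\|_1=O(\lambda)$, then $e^{x_i^T\hat\beta}=(1+o(1))\mu_0$ uniformly on $G_-$, and so

$$-\nabla_jf(\hat\beta)\ge(1-o(1))\frac{Rm}{n\sqrt{\mu_0}}-o(\sqrt{\mu_0})=\Big(\frac R2-o(1)\Big)\sqrt{\frac mn}>\lambda.$$

This is impossible at a minimizer of (1.1). Hence the error bound fails with probability tending to one.

## 5. Conclusion

The error bounds of [9] follow from a linear inequality for the estimation error, the ratio bound (2.3), and a union bound. The proof of (2.3) uses only that one extra count moves the sum by at most $b$. The counts themselves need not be bounded, which is why no truncation is required.

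## Appendix A: Proofs

*Proof of Theorem 3.1.* Put $\delta=\hat\beta-\beta^*$, which we may assume is nonzero. Let

$$\gamma=1-\frac1c=\frac2{1+L},\qquad D=\langle\delta,\nabla f(\hat\beta)-\nabla f(\beta^*)\rangle.$$

By optimality, $-\nabla f(\hat\beta)$ is a subgradient of $\lambda\|\cdot\|_1$ at $\hat\beta$. Hence $\|\nabla f(\hat\beta)\|_\infty\le\lambda$ and

$$\langle\delta,\nabla f(\hat\beta)\rangle\le\lambda(\|\beta^*\|_1-\|\hat\beta\|_1)\le\lambda(2\|\delta_T\|_1-\|\delta\|_1).$$

Convexity and $H\le\lambda/c$ give the first two inequalities in

$$0\le D\le\lambda(2\|\delta_T\|_1-\gamma\|\delta\|_1)\le\frac{\lambda s\|\delta_T\|_2^2}{\gamma\|\delta\|_1}.\tag{A.1}$$

The third follows from $2u-v\le u^2/v$ and $\|\delta_T\|_1^2\le s\|\delta_T\|_2^2$. The first two imply $\|\delta\|_1\le(1+L)\|\delta_T\|_1$, so $\delta_T\neq0$ and Condition (II) applies to $\delta$.

Let $r=R\|\delta\|_1/2$. For $u\ge0$, moving from $\beta^*$ to $\beta^*+u\delta$ multiplies each exponential in

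$$\nabla^2f(\beta)=\frac1{2n}\sum_i\big(y_ie^{-x_i^T\beta/2}+e^{x_i^T\beta/2}\big)x_ix_i^T$$

by at least $e^{-ur}$. Since $e^r\ge1+r$,

$$D=\int_0^1\langle\delta,\nabla^2f(\beta^*+u\delta)\delta\rangle\,du\ge\frac{1-e^{-r}}r\,\kappa^2\|\delta_T\|_2^2\ge\frac{\kappa^2\|\delta_T\|_2^2}{1+r}.\tag{A.2}$$

Comparing (A.1) with (A.2) gives

$$\|\delta\|_1\le B\Big(1+\frac R2\|\delta\|_1\Big),\qquad B=\frac{(1+L)\lambda s}{2\kappa^2}.\tag{A.3}$$

Condition (3.1) says that $BR\le1$, so $\|\delta\|_1\le2B$. Finally, by convexity, $f(\hat\beta)-f(\beta^*)$ lies between $\langle\delta,\nabla f(\beta^*)\rangle$ and $\langle\delta,\nabla f(\hat\beta)\rangle$. Both are at most $\lambda\|\delta\|_1$ in absolute value. □

*Proof of Lemma 2.1.* Let $I_-$ and $I_+$ be the integrals of $e^{\theta t-\psi(\theta)}$ over $\theta<0$ and $\theta>0$. Note that $I_-\le1/t<\infty$.

(i) Define

$$F(\theta)=\mathbb E\big[e^{\theta W-\psi(\theta)}1_{\{W>a\}}\big].$$

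Then $F\le1$, $F(0)=\mathbb P(W>a)$, and $F(\theta)\le e^{\theta a}\to0$ as $\theta\to-\infty$. All exponential moments of $W$ are finite, so we may differentiate under the expectation. This produces the factor

$$W-\psi'(\theta)=\sum_iw_i(y_i-\mu_ie^{\theta w_i}).$$

The relation $k\,\mathbb P(y_i=k)=\mu_i\mathbb P(y_i=k-1)$ gives $\mathbb E[y_ih(W)]=\mu_i\mathbb Eh(W+w_i)$ for any $h\ge0$. Therefore $F'(\theta)=e^{\theta t-\psi(\theta)}K(\theta)$, where

$$K(\theta)=\sum_i\mu_i\,\mathbb E\Big[w_i\big(1_{\{W+w_i>a\}}-1_{\{W>a\}}\big)e^{\theta(W+w_i-t)}\Big].$$

The factor $w_i(1_{\{W+w_i>a\}}-1_{\{W>a\}})$ is nonnegative for either sign of $w_i$, and it vanishes unless $W+w_i>a-b=t$. Thus $K$ is nonnegative and nondecreasing. Integrating $F'$ over the two half-lines yields

$$F(0)\le K(0)I_-,\qquad K(0)I_+\le1-F(0).$$

If $I_+=\infty$, these force $K(0)=F(0)=0$. Otherwise they give $F(0)I_+\le(1-F(0))I_-$, which is (2.3).

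(ii) We multiply the numerator and denominator of (2.3) by $\phi(t)$ and estimate each. The hypotheses give $t\ge1$. Also $(a^2-t^2)/2\le ab\le1/4$, so by (1.2),

$$\phi(t)\le e^{1/4}\phi(a)\le2a\bar\Phi(a).$$

For the numerator, the inequality $e^z-1-z\ge z^2/2-|z|^3/6$ gives $\psi(-u)\ge u^2/2-bu^3/6$ for $u\ge0$. Since $\psi\ge0$, and $e^{-x}$ is decreasing and 1-Lipschitz on $[0,\infty)$, it follows that

$$e^{-\psi(-u)}\le e^{-u^2/2}+bu^3/6.$$

Integrating against $\phi(t)e^{-ut}$ over $u>0$, we get

$$\phi(t)I_-\le\bar\Phi(t)+\frac{b\phi(t)}{t^4}\le\bar\Phi(a)+2b\phi(t)\le e^{4ab}\,\bar\Phi(a).\tag{A.4}$$

For the denominator, let $\Theta\sim N(t,1)$ and $z_i=w_i(t+w_i/2)$. Then $\mathbb Ee^{\Theta w_i}=e^{z_i}$ and $|z_i|\le a|w_i|\le ab$. Since $e^z-1-z\le z^2(1+|z|)/2$ for $|z|\le1$,

$$\mathbb E\psi(\Theta)=\frac12+\sum_i\mu_i(e^{z_i}-1-z_i)\le\frac{1+a^2+a^3b}2.$$

Jensen's inequality and $\mathbb E\Theta^2=1+t^2$ now give

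$$\phi(t)(I_-+I_+)=\mathbb Ee^{\Theta^2/2-\psi(\Theta)}\ge e^{(t^2-a^2-a^3b)/2}\ge e^{-ab-a^3b/2}.\tag{A.5}$$

Divide (A.4) by (A.5), and note that $5ab+a^3b/2\le3a^3b$ for $a\ge3/2$. □

*Proof of Theorem 3.3.* By Theorem 3.1, it suffices to bound $\mathbb P(cH>\lambda)$. In case (i), this is at most $\alpha$ by the definition of a quantile.

In case (ii), $\sqrt nH$ is the maximum of $2p$ sums of the form (2.1) with $b=R/\sqrt{n\mu_0}$. We have $\bar\Phi(a)=\alpha/(2p)<1/16<\bar\Phi(3/2)$, so $a>3/2$ and $ab=\varepsilon/(3a^2)<1/4$. Lemma 2.1(ii) and the union bound give

$$\mathbb P(cH>\lambda)=\mathbb P(\sqrt nH>a)\le2p\,e^{\varepsilon}\,\bar\Phi(a)=\alpha e^{\varepsilon}\le\alpha(1+2\varepsilon).$$

Finally, $a^2\le2\log(p/\alpha)$ by (1.2). Under the assumptions for (3.5), it follows that $\varepsilon=O((\log p)^{3/2}/\sqrt n)$, which tends to zero by Condition (III). □
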